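# Bistability of Hybrid Cache Systems under Renewal Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid DRAM/NVM cache can be organized as $h$ lists in a flat or a layered architecture, and configured by solving a mean-field model. Under the independent reference model, that model has a unique fixed point. We ask whether the cache still has a single steady state when requests have temporal structure.

We study list-based random replacement with finitely many classes of pages, each page being requested by an independent phase-type renewal process. We prove three results. (1) For every flat architecture with $h\ge3$ and every layered architecture with $h\ge4$, there are list sizes and a hyperexponential workload with two stable regimes, whose hit ratios are arbitrarily close to 1 and to 0. (2) A layered cache with $h\ge3$ is bistable under some renewal workload, whatever the proportions of its lists. So is a layered two-list cache whose upper list is more than four times the lower one. (3) With at most two lists, the fixed point is unique for all hyperexponential workloads. It is unique for all renewal workloads provided that, in the layered two-list case, the upper list is no larger than the lower one. Thus three lists is the exact threshold for flat caches, and for layered caches with equal lists. In each bistable example, the finite cache stays near either regime for a time exponential in its size.

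## I. Introduction

Non-volatile memory (NVM) is cheaper and slower than DRAM, so a page cache that uses both must decide which pages to keep and where. One way to decide is to divide each device into lists and move a page up one list whenever it is requested. Gast and Van Houdt [2] analyzed this policy for one device. Ju, Li, Xu, Chen and Lui [1] extended the analysis to two devices, placed side by side (*flat*) or one above the other (*layered*). They showed that the mean-field equations have a unique fixed point, computed the latency there, and recommended four to six lists in one device and two or three in the other.

This method presumes that a design and a workload determine one steady-state performance. Its justification uses the independent reference model (IRM), under which the cache is a reversible Markov chain with a product form. Real requests come in bursts and loops, and a standard way to model them is to give each page a renewal request process [6], [7], [9]. The fixed-point equations are still easy to write down. *Do they still describe a single steady state?*

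The question is difficult because both reversibility and the product form are lost. The lists also interact with mixed signs. Faster turnover in one list starves the list above it, which then holds its pages longer and may pass more of them upward.

We show that these interactions can create two steady states, even though the workload is stationary, independent across pages, and unaffected by the cache. Our results, for finitely many classes of phase-type renewal requests, are the following.

- **The hit ratio can collapse.** Take any flat architecture with at least three lists, or any layered one with at least four. For suitable list sizes and a hyperexponential workload, almost all requests hit in one stable regime and almost all miss in another (Theorem 2).

- **List sizes cannot protect a deep layered cache.** With three or more layered lists, every choice of proportions is bistable under some workload with two classes. Two layered lists can be bistable as soon as the upper list holds more than 80% of the cache (Theorem 3).

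- **Three lists is the threshold.** With at most two lists, the fixed point is unique for all hyperexponential workloads. It is unique for all renewal workloads if the lists are side by side or the upper list is no larger than the lower one (Theorem 4).

- **The finite cache inherits the bistability.** Its Markov chain is irreducible, but it takes a time exponential in the cache size to leave either regime (Theorem 1).

Section II describes the architectures and Section III the stochastic model. Section IV states the theorems, and Section V collects their consequences and limits. Section VI discusses earlier work and Section VII concludes. The proofs are in the Appendix.

## II. Design Choices and Issues

### A. System Architecture

The cache has lists $1,\dots,h$, and secondary storage is list $0$. We write $j^-$ for the list immediately below $j$. A list with no list above it is a *top list*.

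- In the *layered* architecture the lists form one chain, so $j^-=j-1$. The lower lists are in NVM and the upper ones in DRAM.
- In the *flat* architecture two chains stand on list $0$. They have $h_N\ge1$ lists in NVM and $h_D\ge1$ lists in DRAM, with $h=h_N+h_D$. A missed page goes to DRAM with probability $\alpha\in(0,1)$ and to NVM otherwise.

We set $\alpha_j=\alpha$ and $\alpha_j=1-\alpha$ for the lowest DRAM and NVM lists of a flat cache, and $\alpha_j=1$ for every other list $j\ge1$.

### B. Cache Replacement Algorithm

We use the policy of [1], [2]. A requested page in a top list stays there. Any other requested page moves up one list and exchanges places with a uniformly chosen page of that list. We call these two moves a *promotion* and a *demotion*. All lists are always full.

### C. Design Issues

We address three questions. For which architectures is the steady state determined by the workload? When it is not, can the list sizes be chosen to restore uniqueness? How far apart can two steady states be, and how long do they last?

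## III. System Model

### A. Workload Model

Let $n$ be a scale parameter. List $j$ holds $\lfloor n\mu_j\rfloor$ pages, and we call $\mu_j>0$ its size. There are finitely many classes, and class $c$ has $\lfloor nw_c\rfloor$ pages, where $\sum_c w_c>\sum_j\mu_j$.

Pages are requested independently. The *gaps* between requests for a page of class $c$ are independent copies of a phase-type variable $G_c$. Its representation has initial row vector $\beta_c$, subgenerator $T_c$ and exit-rate vector $\lambda_c=-T_c\mathbf 1$, and all its phases are reachable. The class has request rate $R_c=w_c/E G_c$ per unit of $n$. We call this a *renewal workload*.

The workload is *bursty* if every $G_c$ is hyperexponential, that is, a finite mixture of exponentials. A mixture of two exponentials gives an on-off Poisson process. A single exponential gives the IRM.

### B. Markov Model

Let $X^n_{c,j}(t)$ be the row vector that counts the class-$c$ pages of list $j$ by phase, divided by $n$. Then $X^n$ is a finite Markov chain. It is irreducible, since exchanges between adjacent lists generate all placements and every request restarts a page's phase.

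### C. Performance Metric

In a state $x$, class-$c$ pages in list $j$ are requested at rate $r_{c,j}=x_{c,j}\lambda_c$. The *hit ratio* of $x$ is
$$1-\frac{\sum_c r_{c,0}}{\sum_{c,j} r_{c,j}},$$
and the hit ratio of a single class is defined in the same way.

## IV. Mean Field Analysis

### A. ODEs

Promotions into list $j$ occur at rate $u_j$, so each page in that list is demoted at rate $d_j$, where
$$u_j(x)=\alpha_j\sum_c r_{c,j^-},\qquad d_j(x)=u_j(x)/\mu_j .$$
The mean-field equations are
$$\dot x_{c,j}=x_{c,j}T_c+\big(\alpha_jr_{c,j^-}+\mathbf 1_{\{j\text{ top}\}}r_{c,j}\big)\beta_c-d_jx_{c,j}+\sum_{k:\,k^-=j}d_kx_{c,k}. \tag{1}$$
For $j=0$, only the first and last terms are present. Under the IRM these are the equations of [1].

The equations preserve the compact set $\mathcal X$ of nonnegative states in which class $c$ has mass $w_c$ and list $j$ has mass $\mu_j$. All solutions and fixed points below lie in $\mathcal X$.

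### B. Regimes and the Finite Cache

A *regime* is a compact, forward-invariant subset of $\mathcal X$ that contains a fixed point and uniformly attracts a neighborhood of itself. The cache is *bistable* if it has two disjoint regimes. A bistable cache therefore has at least two fixed points.

**Theorem 1.** *Let $\mathcal A$ be a regime and let $r>0$. There are $r',c>0$ such that, for large $n$, the chain $X^n$ started within distance $r'$ of $\mathcal A$ stays within distance $r$ of $\mathcal A$ until time $e^{cn}$, with probability at least $1-e^{-cn}$. In particular, a bistable cache has mixing time $e^{\Omega(n)}$.*

**Proof:** See Appendix A.

**Remarks:** This is a standard consequence of fluid-limit estimates. It transfers the next two theorems from the ODEs to the cache itself.

### C. Collapse under Bursty Workloads

**Theorem 2.** *Fix $\varepsilon_0\in(0,1/2)$. Take either a flat architecture with $h\ge3$ and any $\alpha\in(0,1)$, or a layered architecture with $h\ge4$. There are list sizes and a bursty workload with three classes for which the hit ratio is at least $1-\varepsilon_0$ on one regime and at most $\varepsilon_0$ on another. In the layered case, every page is requested by a Poisson or an on-off Poisson process.*

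**Proof:** See Appendix C.

**Remarks:** In the flat example, nearly all requests go to a steady working set that fits in the upper list of one device. While that set is cached, there are few misses. The other device then turns over slowly and holds on to short-lived hot pages.

Once the working set is out of the cache, its misses make the other device turn over quickly. The hot pages are evicted and readmitted many times, and each readmission gives them another chance to reach the upper list. They flush that list, so the working set stays out.

### D. Arbitrary List Sizes

Theorem 2 chooses the list sizes. In the next theorem the designer chooses them.

**Theorem 3.** *Consider a layered cache with given sizes $\mu_1,\dots,\mu_h$.*

*(a) Let $h\ge3$ and $\varepsilon_0\in(0,1/2)$. There is a renewal workload with two classes and two regimes such that one class has hit ratio at least $1-\varepsilon_0$ on the first regime and at most $\varepsilon_0$ on the second. The overall hit ratio on the second is at most $\varepsilon_0$ times that on the first.*

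*(b) Let $h=2$ and $\mu_2>4\mu_1$. There is a renewal workload with two classes and two regimes whose hit ratios lie in disjoint intervals.*

**Proof:** See Appendix D.

**Remarks:** Part (a) uses a feedback loop through three lists. Extra misses shorten the stay in list $1$, so fewer pages reach list $h-1$. Those that do stay longer, and many more of them are promoted to list $h$. This pushes the working set out of list $h$ and produces the extra misses. The gain of the loop can be made arbitrarily large, which is why no choice of sizes removes it.

### E. Fixed Point with Two Lists

**Theorem 4.** *The ODEs (1) have exactly one fixed point in each of the following cases.*

*(a) The cache has one list, or is flat with $h_N=h_D=1$, and the workload is any renewal workload.*

*(b) The cache is layered with $h=2$, and the workload is bursty.*

*(c) The cache is layered with $h=2$ and $\mu_2\le\mu_1$, and the workload is any renewal workload.*

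**Proof:** See Appendix E.

**Remarks:** With nearly periodic requests, raising the demotion rate of list $1$ can increase the number of pages in that list. The proof of (c) bounds this effect by the space that the same class occupies in list $2$. Theorem 3(b) shows that some condition on the sizes is necessary.

## V. Classification and Guidelines

Theorems 2–4 give two exact thresholds.

**Corollary.** *A flat architecture has a unique fixed point for all list sizes and all renewal workloads if and only if $h=2$. The same holds with "bursty" in place of "renewal". A layered cache with equal lists has a unique fixed point for all renewal workloads if and only if $h\le2$.*

In the following table, "bistable" means bistable for some workload of the given kind.

| Architecture | Bursty workloads | Renewal workloads |
|---|---|---|
| $h=1$, or flat with $h=2$ | unique | unique |
| Flat, $h\ge3$ | bistable for some sizes | bistable for some sizes |
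| Layered, $h=2$ | unique | unique if $\mu_2\le\mu_1$; bistable if $\mu_2>4\mu_1$ |
| Layered, $h=3$ | open | bistable for all sizes |
| Layered, $h\ge4$ | bistable for some sizes | bistable for all sizes |

**Guidelines.** The numbers of lists recommended in [1] are above the threshold. For such caches, outside the IRM, a fixed-point solver or a simulation should be run from several initial states. By Theorem 1, a longer run is not a practical substitute.

The difference can be large. With the device timings and latency formula of [1], the flat cache of Theorem 2 has mean latency at most $(6.7+286\varepsilon_0)\,\mu$s in one regime and at least $151(1-\varepsilon_0)\,\mu$s in the other.

**Limits.** Our examples have widely separated parameters, and we make no claim about how often measured workloads are bistable. In the examples for Theorem 3, the overall hit ratio is small in both regimes. Theorem 4 excludes a second fixed point but does not assert that every solution converges.

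## VI. Related Work

The list-based model and the uniqueness of its fixed point under the IRM are due to Gast and Van Houdt [2]. The flat and layered hybrid models are from [1]. Casale and Gast [3] obtain a product form for trees of lists with non-uniform access, and Allmeier and Gast [4] refine the mean-field approximation. Li et al. [5] use mixing time to measure how quickly a cache adapts.

For requests with temporal structure, Garetto, Leonardi and Martina [6] develop characteristic-time approximations. Gast and Van Houdt [7] give such approximations for multi-list LRU policies under Markovian arrivals, with evidence that they are asymptotically exact. Jiang, Nain and Towsley [8] prove exactness for one LRU list under independent stationary request processes. Wang, Desnoyers and Van Houdt [9] treat CLOCK policies under phase-type renewal requests. Our theorems concern random demotion and do not settle uniqueness for these other policies.

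Dependence on history is known in other settings. Metastable failures [10], including recent examples in prefix caches [11], [12], involve feedback from performance to load, which is absent here. Networks of caches can fail to be ergodic [13], whereas our chain is irreducible. Linux developers observed that a working set whose reuse distance exceeds the inactive list may never be promoted [14]. Theorem 3(b) builds on the same mechanism, and its reduced equation is the Curie–Weiss equation.

Multiple stable points are classical in loss networks [15], [16]. Lemma 1 below is a form of Conley's attractor criterion [17], and Theorem 1 uses the estimates surveyed in [18]. We know of no earlier proof of bistability for the list-based model, or of uniqueness for two layered lists under renewal requests.

## VII. Conclusions

Under renewal workloads, a list-based cache need not have a single steady state. For flat caches, and for layered caches with equal lists, the loss of uniqueness begins at exactly three lists. The resulting regimes last exponentially long and, for suitable list sizes, can have hit ratios near opposite extremes.

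Three cases remain open: two layered lists with $1<\mu_2/\mu_1\le4$, three layered lists under bursty workloads, and flat caches with prescribed list sizes.

## References

[1] G. Ju, Y. Li, Y. Xu, J. Chen, and J. C. S. Lui. Stochastic modeling of hybrid cache systems. arXiv:1607.00714, 2016.

[2] N. Gast and B. Van Houdt. Transient and steady-state regime of a family of list-based cache replacement algorithms. In *ACM SIGMETRICS*, 2015.

[3] G. Casale and N. Gast. Performance analysis methods for list-based caches with non-uniform access. *IEEE/ACM Trans. Netw.*, 29:651–664, 2021.

[4] S. Allmeier and N. Gast. Mean field and refined mean field approximations for heterogeneous systems: It works! arXiv:2111.01594, 2021.

[5] J. Li, S. Shakkottai, J. C. S. Lui, and V. Subramanian. Accurate learning or fast mixing? Dynamic adaptability of caching algorithms. *IEEE JSAC*, 36(6), 2018.

[6] M. Garetto, E. Leonardi, and V. Martina. A unified approach to the performance analysis of caching systems. *ACM TOMPECS*, 1(3), 2016.

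[7] N. Gast and B. Van Houdt. TTL approximations of the cache replacement algorithms LRU(m) and h-LRU. *Performance Evaluation*, 117, 2017.

[8] B. Jiang, P. Nain, and D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. arXiv:1707.06204, 2017.

[9] Y. Wang, P. Desnoyers, and B. Van Houdt. TTL approximations for a family of CLOCK-like cache replacement policies. arXiv:2611.24549, 2026.

[10] N. Bronson, A. Aghayev, A. Charapko, and T. Zhu. Metastable failures in distributed systems. In *HotOS*, 2021.

[11] C. Lu, B. Zhou, Y. Lin, and D. Ustiugov. When cache pressure becomes a trap: Metastability in agent serving. arXiv:2611.02543, 2026.

[12] A. Valse and A. Jannesari. Inside the trap: A renewal law for prefix-cache collapse in LLM agent serving. arXiv:2611.08902, 2026.

[13] E. Rosensweig, D. Menasché, and J. Kurose. On the steady-state of cache networks. In *IEEE INFOCOM*, 2013.

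[14] J. Weiner. mm: thrash detection-based file cache sizing. Linux kernel patch series, 2014.

[15] R. Gibbens, P. Hunt, and F. Kelly. Bistability in communication networks. In *Disorder in Physical Systems*, 1990.

[16] N. Antunes, C. Fricker, P. Robert, and D. Tibi. Stochastic networks with multiple stable points. *Ann. Probab.*, 36, 2008.

[17] C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[18] R. Darling and J. Norris. Differential equation approximations for Markov chains. *Probab. Surveys*, 5, 2008.

## Appendix

### A. Proof of Theorem 1

The chain $X^n$ lies within $O(1/n)$ of $\mathcal X$ and makes jumps of size $O(1/n)$ at total rate $O(n)$. Its drift is within $O(1/n)$ of the polynomial vector field (1). The exponential fluid-limit estimate [18] therefore gives the following. For fixed $T,\rho>0$, the chain stays within $\rho$ of the solution started at a nearest point of $\mathcal X$ throughout $[0,T]$, except with probability $Ce^{-c'n}$. The constants do not depend on the initial state.

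By forward invariance, continuity and uniform attraction, we can choose $r'<r/2$ and $T$ so that solutions starting within $2r'$ of $\mathcal A$ stay within $r/2$ of it and are within $r'/2$ at time $T$. Take $\rho=r'/2$. Except with probability $Ce^{-c'n}$, a chain that starts within $r'$ stays within $r$ on $[0,T]$ and ends within $r'$. A union bound over $\lceil e^{cn}/T\rceil$ intervals, with $c=c'/3$, proves the first claim.

Chains started near two disjoint regimes remain in disjoint sets until time $e^{cn}$ with probability tending to one. This gives the bound on the mixing time. ∎

### B. Three Lemmas

**Lemma 1.** *Let $\mathcal N\subset\mathcal X$ be defined by finitely many non-strict linear inequalities, and suppose it contains a fixed point. Let $\mathcal A$ be the set of values $x(0)$ of solutions that lie in $\mathcal N$ on $(-\infty,0]$. If every point of $\mathcal A$ satisfies the inequalities strictly, then $\mathcal A$ is a regime.*

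**Proof.** Let $\mathcal A_T$ be the set of endpoints of solutions that lie in $\mathcal N$ for time $T$. These sets are compact and decrease to $\mathcal A$, which contains the fixed point. If a solution from $\mathcal A$ ever made an inequality tight, the first such point would belong to $\mathcal A$. This is excluded, so $\mathcal A$ is forward invariant.

Choose a neighborhood $\mathcal O$ of $\mathcal A$ on whose closure the inequalities are strict, and choose $T_0$ with $\mathcal A_{T_0}\subset\mathcal O$. A solution starting close enough to $\mathcal A$ stays in $\mathcal O$ until time $T_0$. After that, as long as it has stayed in $\mathcal N$, it satisfies $x(t)\in\mathcal A_t\subset\mathcal O$. It therefore never leaves $\mathcal N$, and it converges uniformly to $\mathcal A$. ∎

Fix a box $\mathcal B=\prod_j[a_j,b_j]$ with all $a_j>0$. An *environment* is a continuous function $d:(-\infty,0]\to\mathcal B$. A *tagged page* of class $c$ is requested by its stationary renewal process, is promoted as in Section II, and is demoted from list $j$ at rate $d_j(t)$.

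From any state, the tagged page is in storage and in a fixed initial phase one time unit later, with probability bounded below uniformly in the environment. It therefore forgets its initial state exponentially fast and has a unique law when started at time $-\infty$. Equation (1), with $d(t)$ prescribed, is its forward equation. Hence, for a solution on $(-\infty,0]$ with $d(x(t))\in\mathcal B$, the vector $x_c(t)/w_c$ is the law of the tagged page in that environment.

Let $\pi_i(t)=r_{c,i}(t)/R_c$ be the probability that a request at time $t$ finds the tagged page in list $i$. Seen backward from that request, the gaps are independent copies of $G_c$. Given that the last gap is $G$, the previous request found the page according to $\pi(t-G)$. Suprema and infima of $\pi_i$ are taken over all times and environments.

Call $\mathcal B$ *self-sustaining* if the vectors $(u_j(0)/\mu_j)_j$ produced by the tagged pages, over all environments, lie in a compact subset of the interior of $\mathcal B$.

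**Lemma 2.** *(a) A self-sustaining box yields a regime, each point of which is the state at time $0$ in some environment.*

*(b) Suppose a new list of size $\mu$ is placed above a top list. For all small $\mu$, a self-sustaining box extends to one for the larger cache, and bounds on the hit ratio over all environments change by $O(\mu)$.*

**Proof.** (a) For constant environments, $d\mapsto(u_j/\mu_j)_j$ maps $\mathcal B$ continuously into itself. It has a fixed point by Brouwer's theorem. In stationarity, promotions into list $j$ balance demotions from it, so the list has mass $u_j/d_j=\mu_j$. This gives a fixed point of (1). Now apply Lemma 1 to $\{x:d(x)\in\mathcal B\}$.

(b) Let the new list $k$ lie above list $j$. In the old cache, the total request rate in list $j$ lies in an interval $[A,A']$ with $A>0$, for all environments. Give $d_k$ the range $[A/(2\mu),2A'/\mu]$. Request intensities are bounded, so a tagged page is in list $k$ with probability $O(\mu)$.

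Merge lists $j$ and $k$. The merged law satisfies the old forward equation up to a forcing term of size $O(b_j\mu)$. By exponential forgetting, it is within $O(\mu)$ of the old law. So the old promotion rates and the hit ratio change by $O(\mu)$, and $u_k$ is within $O(\mu)$ of $[A,A']$. ∎

An *idle gap* is an exponential gap with a large mean $\Lambda$. For a class with idle gaps we specify $R_c$ and set $w_c=R_cEG_c$. As $\Lambda\to\infty$, a page ends an idle gap in storage with probability tending to one, uniformly over environments in a fixed box. We always choose $\Lambda$ after the box, so large that this error is negligible and $\sum_c w_c>\sum_j\mu_j$. We omit the error from the formulas.

**Lemma 3.** *In a layered cache, suppose a gap is non-idle with probability $\bar q<1$. Put*
$$\psi_k^+=E[e^{-a_kG};\text{non-idle}],\qquad \psi_k^-=E[e^{-b_kG};\text{non-idle}].$$
*Then, for $1\le i\le h$,*
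$$(1-\bar q)\prod_{k\le i}\psi_k^-\ \le\ \pi_i\ \le\ \pi_i+\dots+\pi_h\ \le\ (1-\bar q)^{-i}\prod_{k\le i}\psi_k^+ .$$

**Proof.** For the lower bound, take an idle gap followed by $i$ non-idle gaps without a demotion.

For the upper bound, let $\Pi_i=\sup(\pi_i+\dots+\pi_h)$. Suppose a request finds the page in list $i$ or higher. Then the last gap was non-idle. The previous request either found the page in list $i$ or higher, or promoted it to list $i$, where it survived the gap. Thus $\Pi_i\le\bar q\,\Pi_i+\psi_i^+\Pi_{i-1}$, with $\Pi_0=1$. ∎

### C. Proof of Theorem 2

By Lemma 2(b), it suffices to treat four layered lists, and a flat cache with two lists in one device and one in the other. Let $\varepsilon\to0$.

In each case we build two self-sustaining boxes, indexed by $M\in\{\varepsilon,1\}$, on which the total miss rate is $(1+o(1))M$. The sizes and the workload do not depend on $M$, and the total request rate is $1+o(1)$. Lemma 2(a) then gives the theorem.

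Both workloads contain a Poisson class S with mass $1$ and request rate $1$. In this proof, $x_j$ denotes the mass of S in list $j$.

**Case 1: Layered architecture.** Add classes A and B with request rates $\varepsilon$ and $\varepsilon^4$. In both, a gap is idle with probability $1-\varepsilon$. Otherwise it is exponential, with mean $\varepsilon^3$ for A and $\varepsilon^{15}$ for B. The box is $\prod_j[2^{-j}\bar d_j,2^j\bar d_j]$, with the following parameters.

| $j$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| $\mu_j$ | $\varepsilon^5$ | $\varepsilon^{20}$ | $\varepsilon^{21}$ | $\varepsilon^{-53/2}$ |
| $\bar d_j$ | $M\varepsilon^{-5}$ | $\varepsilon^{-16}/M$ | $M\varepsilon^{-14}$ | $M\varepsilon^{69/2}$ |
| $\mu_j\bar d_j$ | $M$ | $\varepsilon^4/M$ | $M\varepsilon^7$ | $M\varepsilon^8$ |

*Class A.* The factors in Lemma 3 are $\varepsilon/(1+\varepsilon^3d_k)$, evaluated at the ends of the range of $d_k$. So A has miss rate $(1+o(1))\varepsilon$, and its contribution to $u_2$ is within a factor $2+o(1)$ of $\varepsilon^4/M$. It contributes $O(\varepsilon^{18})$ to $u_3$ and $u_4$.

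*Class B.* The factors are $\varepsilon/(1+\varepsilon^{15}d_k)$. They equal $(1+o(1))\varepsilon$ for $k=1,3$, and are within a factor $4+o(1)$ of $M\varepsilon^2$ for $k=2$. So the contributions of B to $u_3$ and $u_4$ are within a factor $4+o(1)$ of $M\varepsilon^7$ and $M\varepsilon^8$. It contributes $O(\varepsilon^4)$ to $u_1$ and $O(\varepsilon^5)$ to $u_2$.

*Class S.* For $j=1,2,3$, the forward equation gives
$$\sup x_j\le(1+b_{j+1}\sup x_{j+1})/a_j.$$
Since $b_4\le1$, downward induction gives $x_j=O(1/\bar d_j)$. The contributions of S to $u_2,u_3,u_4$ are therefore $O(\varepsilon^5/M)$, $O(\varepsilon^{16})$ and $O(\varepsilon^{13})$, all negligible.

The tagged S page is a birth–death chain, and it moves stochastically downward when $d$ increases. Hence $x_0$ lies between the values of
$$\Big(1+\sum_{j=1}^4\frac1{d_1\cdots d_j}\Big)^{-1}$$
at the lowest and highest corners of the box. The terms with $j\le3$ tend to zero, and $\bar d_1\bar d_2\bar d_3\bar d_4=M^2\varepsilon^{-1/2}$. So $x_0\to1$ when $M=1$, and $x_0=O(\varepsilon^{3/2})$ when $M=\varepsilon$.

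Adding the classes gives $u_1=(1+o(1))M$. It also places $u_2/\mu_2$ within a factor $2+o(1)$ of $\bar d_2$, and $u_j/\mu_j$ within a factor $4+o(1)$ of $\bar d_j$ for $j=3,4$. Both boxes are self-sustaining.

**Case 2: Flat architecture.** Let lists $1,2$ form one device, entered with probability $\theta\in\{\alpha,1-\alpha\}$, and let list $3$ form the other. Set
$$\mu_1=\theta\varepsilon^8,\qquad \mu_2=\tfrac{\theta}{1-\theta}\varepsilon^{-5/2},\qquad \mu_3=(1-\theta)\varepsilon^2,$$
$$\bar d_1=M\varepsilon^{-8},\qquad \bar d_2=M\varepsilon^{15/2},\qquad \bar d_3=M\varepsilon^{-2}.$$
The box allows a factor $2$ on either side of $\bar d_1$ and $\bar d_3$, and a factor $4$ on either side of $\bar d_2$.

Class A has request rate $\varepsilon$ and only idle gaps, so it contributes only misses. Class B also has request rate $\varepsilon$. Its gap is idle with probability $\varepsilon^3$, exponential with mean $\varepsilon^9$ with probability $\varepsilon^3$, and exponential with mean $\varepsilon^3$ otherwise.

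*Class B.* During one gap:

- A page in list $3$ leaves it with probability between $(1-o(1))\varepsilon^3a_3$ and $(1+o(1))\varepsilon^3b_3$.
- A page in list $1$ stays there with probability $(1+o(1))\varepsilon^3$.
- A page in list $2$ leaves it with probability between $\varepsilon^3$ and $2\varepsilon^3$, and ends in list $1$ with probability at most $\varepsilon^3b_2$.

With $p_i=\sup\pi_i$, conditioning on the last gap gives
$$\begin{aligned}
p_2&\le(1-\varepsilon^3)(p_1+p_2),\\
p_1&\le(1+o(1))\theta\varepsilon^3p_0+\varepsilon^3b_2(p_1+p_2),\\
p_0&\le(1+o(1))\varepsilon^3b_3+\theta p_0+2\varepsilon^3(p_1+p_2).
\end{aligned}$$
The first line says that $\varepsilon^3(p_1+p_2)\le p_1$. The other two then give
$$p_1\le(1+o(1))\theta\varepsilon^3p_0,\qquad p_0\le(1+o(1))\frac{\varepsilon^3b_3}{1-\theta}.$$
Thus $p_0+p_1+p_2=O(\varepsilon)$ and $\pi_3\to1$. The same conditioning now gives
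$$\inf\pi_0\ge(1-o(1))(\varepsilon^3a_3+\theta\inf\pi_0),\qquad \inf\pi_1\ge(1-o(1))\theta\varepsilon^3\inf\pi_0 .$$
So B has miss rate $O(M\varepsilon^2)$. Its contribution $\varepsilon\pi_1$ to $u_2$ is within a factor $2+o(1)$ of $\frac\theta{1-\theta}M\varepsilon^5=\mu_2\bar d_2$.

*Class S.* As in Case 1, $x_1=O(1/\bar d_1)$ and $x_3=O(1/\bar d_3)$. Its contribution to $u_2$ is $x_1=O(\varepsilon^7)$, which is negligible. If $M=1$, then $x_2\le\sup x_1/a_2=O(\varepsilon^{1/2})$, so $x_0\to1$.

Now let $M=\varepsilon$. A page outside list $2$ enters it within one time unit with probability at least $c/b_1$, where $c>0$ depends only on $\theta$. It suffices for the page to be in storage, be promoted to list $1$, and be requested before its demotion. A demotion from list $2$ during that time unit has probability at most $b_2$. Hence $Y=\sup(1-x_2)$ satisfies $Y\le(1-c/b_1)Y+b_2$, and
$$x_0\le Y=O(b_1b_2)=O(\varepsilon^{3/2}).$$

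In both boxes the total miss rate is $(1+o(1))M$. So $u_j/\mu_j=(1+o(1))\bar d_j$ for $j=1,3$, while $u_2/\mu_2$ is within a factor $2+o(1)$ of $\bar d_2$. Both boxes are self-sustaining. ∎

### D. Proof of Theorem 3

Let the integer $K$ tend to infinity. A *gap near $\ell$* is an Erlang gap with $K^7$ phases and mean $\ell$. By the Chernoff bound, it lies in $(1\pm K^{-2})\ell$ except with probability $2e^{-K^3/4}$. This exception is negligible against all the quantities of order $e^{-O(K)}$ below.

**Part (a).** Fix a small $\nu\in(0,1]$, to be specified independently of $K$. Put
$$q=e^{-3K},\qquad \omega=3h-5,\qquad P=\omega+e^{-\nu/2},$$
$$\sigma_j=\frac{\mu_1}{\mu_j}Kq^{j-1}e^{-K}\quad(2\le j<h),\qquad g=\frac K{\sigma_{h-1}}=\frac{\mu_{h-1}}{\mu_1}e^{\omega K}.$$
There are two classes.

- Class A has request rate $\mu_1K$. Its gap is near $1$ with probability $q$, near $g$ with probability $1/K$, and idle otherwise.
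- Class S has request rate $\mu_1\nu$. Its gap is near $g$ with probability $1/g$ and near $P$ otherwise. Its mean gap is at most $P+1$.

For $\zeta\in\{0,1\}$, define a box by
$$\begin{aligned}
&|d_1-K-\nu\zeta|\le\nu/8,\\
&|\log(d_j/\sigma_j)+\nu\zeta|\le\nu/4\qquad(2\le j<h),\\
&\omega+e^{-\nu\zeta-3\nu/8}\le-K^{-1}\log d_h\le\omega+e^{-\nu\zeta+3\nu/8}.
\end{aligned}$$
The choice of $P$ gives
$$b_he^{PK}\to0\quad(\zeta=0),\qquad\qquad a_he^{PK}\to\infty\quad(\zeta=1).\tag{2}$$

*Class A.* We apply Lemma 3 with $\bar q\to0$. For $k\le h-2$ we have $ga_k\ge cKe^{3K}$, so survival of a gap near $g$ in list $k$ is negligible. Therefore
$$\psi_1^\pm=(1+o(1))\,q\,e^{-K-\nu\zeta\pm\nu/8},\qquad \psi_k^\pm=(1+o(1))\,q\quad(2\le k\le h-2).$$
In list $h-1$ we have $gb_{h-1}<2K$, so the gaps near $g$ dominate:
$$\psi_{h-1}^\pm=\exp\big(-Ke^{-\nu\zeta\mp\nu/4}+O(\log K)\big).$$
It follows that A has hit rate $o(1)$ and contributes $K-o(1)$ to $u_1/\mu_1$. For $2\le j<h$, its contribution to $u_j/\mu_j$ is within a factor $e^{\nu/8+o(1)}$ of $\sigma_je^{-\nu\zeta}$. Its contribution to $u_h/\mu_h$ lies between the two values
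$$\exp\big(-(\omega+e^{-\nu\zeta\pm\nu/4})K+O(\log K)\big),$$
so it is exponentially larger than $a_h$ and exponentially smaller than $b_h$.

*Class S.* In the next three steps, $c$ and $C$ are positive constants depending only on $h$, and $K$ is large.

First, let $Y=\sup(1-\pi_h)$ and consider the last $h$ gaps before a request. If the request that began them found the page in list $h$, so does the final request, unless a demotion from list $h$ occurs. That has probability at most $Cb_h$. From any lower starting list, the final request finds the page in list $h$ if all $h$ gaps are near $P$ and there is no demotion. That has probability at least $ce^{-PK}$, because at most one of these gaps is spent in list $1$. Hence $Y\le(1-ce^{-PK})Y+Cb_h$, and
$$Y\le Cb_he^{PK}.\tag{3}$$

Second, let $p_i=\sup\pi_i$ and $m=p_1+\dots+p_{h-1}$. A page in one of the lists $2,\dots,h-1$ is demoted during a gap with probability $o(1)$. A page in list $h$ is demoted with probability at most $Cb_h$. Separating the gaps that contain a demotion from those that do not, we get
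$$p_1\le Ce^{-PK}Y+Cb_h+o(1)m,\qquad p_i\le p_{i-1}+Cb_h+o(1)m\quad(2\le i<h).$$
By (3), $m\le Cb_h$. So S contributes $o(\sigma_j)$ to $u_j$ for $2\le j<h$. It contributes at most $C\nu\mu_1b_h/\mu_h$ to $u_h/\mu_h$, and we choose $\nu$ so that this is at most $b_h/2$.

Third, we show that $\pi_0\to\zeta$. For $\zeta=0$ this follows from (2) and (3). For $\zeta=1$, note that $ga_h\to0$ and $ga_j\to\infty$ for $j<h$. In a gap near $g$, a page can leave list $h$ during the first half and fall through the other lists during the second. From any list, it thus reaches storage with probability at least $cga_h$. Such gaps have probability $1/g$, so $Z=\sup(1-\pi_0)$ satisfies
$$Z\le Ce^{-PK}+(1-ca_h)Z.$$
By (2), $Z\to0$.

Adding the classes gives $u_1/\mu_1=K+\nu\zeta+o(1)$, and the other coordinates lie strictly inside their ranges by the estimates above. Both boxes are self-sustaining. The hit ratio of S is $1-\zeta+o(1)$, and the total hit rate is $\mu_1\nu(1-\zeta)+o(1)$. Lemma 2(a) completes part (a).

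**Part (b).** Put $\gamma=e^{\mu_2/(2\mu_1)}$ and
$$f(v)=e^{v/\mu_1}(1-v/\mu_2)-\gamma v/\mu_2 .$$
Then $f(0)>0>f(\mu_2)$, $f(\mu_2/2)=0$, and
$$f'(\mu_2/2)=\tfrac\gamma2\big(1/\mu_1-4/\mu_2\big)>0.$$
So each of $(0,\mu_2/2)$ and $(\mu_2/2,\mu_2)$ contains an interval $[v_-,v_+]$ with $f(v_-)>0>f(v_+)$. We build a regime for each interval.

Let $w=\mu_1K/2$ and $\varepsilon=we^{-K}$. Classes S and A both have request rate $w$. The gaps of S are near $1$. A gap of A is near $K^{-2}$ with probability $\gamma e^{-K}$ and is idle otherwise. Let $V=r_{S,1}+r_{S,2}$ be the hit rate of S, and define $\mathcal N$ by
$$v_-\le V\le v_+,\qquad |d_1-K|\le\frac{\mu_2}{\mu_1}+1,\qquad \frac\gamma2\le\frac{\mu_2d_2}{\varepsilon}\le\gamma+e^{\mu_2/\mu_1}+1.\tag{4}$$

Take a solution that lies in $\mathcal N$ on $(-\infty,0]$. By Lemma 3, the hit rate of A and its contribution to $u_2$ are both $(\gamma+o(1))\varepsilon$. The total request rate is $\mu_1K$, so
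$$d_1(t)=K-V(t)/\mu_1+O(\varepsilon).\tag{5}$$

Let $G$ be a gap of S, and put $\bar V(t)=\int_{t-1}^tV$. The rate of hits of S whose previous request was a miss is
$$I(t)=E\Big[(w-V(t-G))\,e^{-\int_{t-G}^td_1}\Big]=\varepsilon\big(e^{\bar V(t)/\mu_1}+o(1)\big).$$
After a hit, the page is in list $2$. It ends the next gap in list $1$ with probability $O(\varepsilon/K)$, by the bounds on $d_1$ and $d_2$. Hence
$$\mu_2d_2(t)=\varepsilon\big(\gamma+e^{\bar V(t)/\mu_1}+o(1)\big),\tag{6}$$
$$V(t)=I(t)+\Big(1-\int_{t-1}^td_2\Big)EV(t-G)+o(\varepsilon).\tag{7}$$
By (5) and (6), the constraints on $d_1$ and $d_2$ hold strictly.

Equation (7) gives $V(t)=EV(t-G)+O(\varepsilon)$. So, for $s\in[t-1,t]$,
$$\bar V(t)-\bar V(s)=E\int_s^t\big(V(r-G)-V(r-1)\big)\,dr+O(\varepsilon)=O(E|G-1|+\varepsilon)=o(1).$$
We may therefore replace the integral in (7) by $d_2(t)+o(\varepsilon)$. Using $V\le v_+<\mu_2$, we obtain
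$$V(t)\le v_++\varepsilon\Big[e^{\bar V(t)/\mu_1}\Big(1-\frac{v_+}{\mu_2}\Big)-\frac{\gamma v_+}{\mu_2}+o(1)\Big]\le v_++\varepsilon\big(f(v_+)+o(1)\big)<v_+ .$$
In the same way, $V(t)\ge v_-+\varepsilon(f(v_-)+o(1))>v_-$.

It remains to find a fixed point in $\mathcal N$. Start from a constant triple $(d_1,d_2,V)$ satisfying (4). Update $d_1$, then $d_2$, then $V$, using the exact expressions estimated in (5), (6) and (7). The same estimates show that this maps the set (4) continuously into itself. At a Brouwer fixed point, $V$ is the stationary hit rate of S and $d_j=u_j/\mu_j$. This is a fixed point of (1).

Lemma 1 now gives a regime for each interval. The total hit rate is $V+O(\varepsilon)$, so their hit ratios lie in disjoint intervals. ∎

### E. Proof of Theorem 4

At a fixed point, storage and every list have positive mass. A page in any of them is requested there with positive probability, so all $d_j$ are positive. Fixed points therefore correspond to vectors $d>0$ for which the stationary tagged pages put mass $\mu_j$ in list $j$, or equivalently $u_j=\mu_jd_j$.

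**Part (a).** If the total miss rate is $M$, then $d_j=\alpha_jM/\mu_j$. A page admitted to list $j$ next misses after a geometric number of requests, with mean $1/(1-Ee^{-d_jG_c})$. Dividing the resulting equation for the miss rate by $M$ gives
$$1=\sum_cR_c\Big(\sum_j\frac{\mu_jd_j}{1-Ee^{-d_jG_c}}\Big)^{-1}.$$
As $M$ increases, the right side decreases strictly and continuously from $\sum_cw_c/\sum_j\mu_j>1$ to $0$. There is exactly one solution.

**Reduction for parts (b) and (c).** Fix a class with gap $G$. Let $\tau_1,\tau_2$ be independent exponential variables with rates $d_1,d_2$, and put
$$L=P(G<\tau_1),\qquad D=P(\tau_1+\tau_2<G),\qquad \ell=E\min(G,\tau_2).$$
The hit probability $s$ satisfies $s=(1-s)L+s(1-D)$. Thus $s=L/(L+D)$, and the miss probability is $z=D/(L+D)$. The mean times spent in the two lists per request are
$$x_1=z/d_1,\qquad x_2=s\ell .$$
The mass of list $j$ is $X_j=\sum_cR_cx_j$, where $x_j$ depends on the class.

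Both partial derivatives of $X_2$ are negative. For fixed $d_1$, $X_2$ falls from $\sum_cw_c$ to $0$ as $d_2$ increases. So $X_2=\mu_2$ defines a smooth curve $d_2(d_1)$ with
$$t:=-\frac{d\log d_2}{d\log d_1}>0 .$$
Along this curve, $X_1\to0$ as $d_1\to\infty$, and $X_1\to\sum_cw_c-\mu_2>\mu_1$ as $d_1\to0$. A fixed point therefore exists.

Let a dot denote the derivative in $\log d_1$ along the curve. For uniqueness, it suffices to prove that $\dot X_1<0$ wherever $X_1=\mu_1$.

At such a point, rescale time so that $d_1=1$, and write $\delta=d_2$. Define
$$\big(\Delta(g),H_1(g),H_2(g)\big)=\int_0^g(1,\ g-u,\ u)\,e^{-\delta u-(g-u)}\,du ,$$
and let $\Delta,H_1,H_2$ be their expectations at $g=G$. Put
$$N=E[Ge^{-\delta G}],\qquad \eta=\frac{E[Ge^{-G}]}{L},\qquad \kappa_i=\frac{\delta H_i}{D},\qquad \xi=\frac DL=\frac zs .$$
Direct integration gives
$$L+\Delta+D=1,\qquad \ell=\Delta+D/\delta,\qquad N+\delta H_2=H_2+\Delta .\tag{8}$$
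We also have
$$\kappa_1\le1,\qquad H_1\le E\int_0^Gve^{-v}dv=1-L-L\eta,\tag{9}$$
where the first bound follows from $ve^{-v}\le1-e^{-v}$.

Differentiation gives $\dot L=-L\eta$, $\dot D=\delta(H_1-tH_2)$ and $\dot\ell=t(\ell-N)$. Hence
$$y:=\dot z=zs(\eta+\kappa_1-t\kappa_2),\qquad \dot x_1=y-z,\qquad \dot x_2=-y\ell+ts(\ell-N).\tag{10}$$

**Part (b).** Let $G$ be exponential with a random rate $r$. Given $r$, the values of $L$ and $D$ are $L_r=r/(1+r)$ and $D_r=\delta/((1+r)(\delta+r))$. Moreover,
$$\eta=\frac{E[L_r/(1+r)]}{EL_r},\qquad 1-\kappa_1=\frac{E[D_r/(1+r)]}{ED_r}.$$
Since $L_r$ increases and $D_r$ decreases in $r$, Chebyshev's association inequality gives
$$\eta\le E\frac1{1+r}\le1-\kappa_1.$$
By (10), $y\le zs<z$ for every class. So $\dot X_1<0$.

**Part (c).** There are three cases. The values of $\delta$ and $t$ are common to all classes.

*Case 1: $\delta\ge1$ and $t\le1$.* The function $e^{-\delta u-(g-u)}$ is nonincreasing in $u$, so $H_1(g)\ge H_2(g)\ge tH_2(g)$. Hence $y\ge0$, and $P(\tau_1+\tau_2>g)$ has a nonpositive derivative for every $g$. Now
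$$x_1+x_2=z\,E\min(G,\tau_1)+s\,E\min(G,\tau_1+\tau_2).$$
The first expectation has a negative derivative and the second a nonpositive one. Since $y\ge0$, weight also moves toward the smaller expectation. So $\dot x_1+\dot x_2<0$ for every class. As $\dot X_2=0$, we get $\dot X_1<0$.

*Case 2: $\delta\ge1$ and $t\ge1$.* By (10) and $1/s=1+\xi$, we have $y<z$ provided that
$$\eta-\xi<1/\delta\qquad\text{and}\qquad\kappa_1-\kappa_2\le1-1/\delta .$$

For the first inequality, (8) gives $L(\eta-\xi)=\Delta-(1-L-L\eta)$. For each $g$,
$$e^g\Delta(g)-(e^g-1-g)\le\int_0^g\big(e^{-(\delta-1)u}-u\big)du\le\int_0^ge^{-\delta u}du<\frac1\delta .$$
Multiplying by $e^{-g}$ and taking expectations proves it.

For the second, let $k(g)=\delta\Delta(g)$ be the density of $\tau_1+\tau_2$. Laplace transforms show that
$$\delta\big(H_1(g)-H_2(g)\big)=(1-1/\delta)\,(k*k)(g).$$
The density of $\tau_1$ is at most $1$, so $k\le1$ and $(k*k)(g)\le P(\tau_1+\tau_2<g)$. Taking expectations proves the second inequality. Again $\dot X_1<0$.

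*Case 3: $\delta\le1$.* We prove that every class satisfies
$$W:=x_2-(\dot x_1+\dot x_2)/t\ >\ x_1+2\dot x_1.\tag{11}$$
Summing with weights $R_c$ then gives $(2+1/t)\dot X_1<\mu_2-\mu_1\le0$, as required.

Write $\kappa=\kappa_1$, $p=D/(\delta t)$ and $Q=H_2+\Delta$, so that $t\kappa_2=H_2/p$. By (8) and (10),
$$W=sN+yp+\frac{z-y(L+D)}t=sQ+yp+\frac{z(1-L\eta-L\kappa)}t .$$
By (9), the last term is at least $zH_1/t=z\kappa p$. The right side of (11) equals $2y-z$. Substituting (10) and using $1/z=1+1/\xi$ and $1/s=1+\xi$, we get
$$\frac{W-2y+z}{zs}\ \ge\ \Psi:=p(\eta+2\kappa)+\frac{2H_2}p+\Delta+\frac Q\xi+1+\xi-2\eta-2\kappa .$$

We need four bounds to show that $\Psi>0$. Let $\tilde E$ denote expectation under the law of $G$ weighted by $e^{-G}/L$, so that $\eta=\tilde EG$.

1. Since $\delta\le1$, we have $H_2\ge H_1$. Thus $Q\ge\delta H_1=\kappa D$, and $Q/\xi\ge\kappa L$.
2. The function $e^g\Delta(g)$ is increasing. Chebyshev's inequality under $\tilde E$ gives $2H_2\ge H_1+H_2=E[G\Delta(G)]\ge\eta\Delta$.
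3. Since $\Delta(g)\ge ge^{-g}$, we have $\Delta\ge\eta L$, and so $1-L\ge(\eta+\xi)L$.
4. Jensen's inequality gives $1/L=\tilde Ee^G\ge e^\eta$.

Put $\varphi=\eta\Delta$, so that $\eta^2L\le\varphi\le\eta$. By bound 2 and the inequality of arithmetic and geometric means,
$$p(\eta+2\kappa)+2H_2/p\ge2\sqrt{\varphi^2+2\kappa\varphi}.$$
By bound 1 and $\Delta=1-L-\xi L$,
$$\Delta+Q/\xi+1+\xi-2\kappa\ge(2-L)(1-\kappa)+\xi(1-L)\ge1-\kappa+\xi(1-L).$$
Also $2\eta=2\varphi+2\eta L(1+\xi)$. Combining these with bound 3 gives
$$\Psi\ge F(\kappa)-2\eta L-L\xi(\eta-\xi)\ge F(\kappa)-L\big(2\eta+\eta^2/4\big),$$
where $F(\kappa)=2\sqrt{\varphi^2+2\kappa\varphi}-2\varphi+1-\kappa$.

The function $F$ is concave on $[0,1]$, and $F(0)=1$. The value $F(1)$ increases with $\varphi$, equals $1$ at $\varphi=1/4$, and is at least $2\sqrt\varphi$ for $\varphi\le1/4$. Hence
$$F(\kappa)\ge\min(1,\,2\eta\sqrt L).$$
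Finally, $\eta>0$, and bound 4 gives
$$L(2\eta+\eta^2/4)\le 2e^{-1}+e^{-2}<1,\qquad \sqrt L\,(2+\eta/4)\le\frac{2+\eta/4}{1+\eta/2}<2 .$$
So $L(2\eta+\eta^2/4)<\min(1,2\eta\sqrt L)$, and $\Psi>0$. This proves (11) and completes the proof of Theorem 4. ∎
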